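# The Price of Removing Shortcuts: Tight Worst-Case Bounds for Leaky Rectifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A shortcut-free Leaky ReLU network can have the same infinite-width kernel as a ResNet. At twice the width, it can also reproduce any ReLU network or ResNet of the same depth on a bounded domain. We show that this factor of two is optimal for fully connected networks at every depth $L\ge3$. For each $\gamma>0$, each fixed slope $\alpha\notin\{0,1\}$ and all large $n$, we construct a scalar function computed by both a ReLU network and a ResNet of width $n$ and depth $L$. No Leaky ReLU network of slope $\alpha$, width $(2-\gamma)n$ and depth $L$ approximates it better than a constant in the uniform norm, whatever its weights. If $L\le\frac1{10}\log_2 n$, doing better requires depth at least $3L/2-1$. We also give an explicit vector-valued ResNet whose uniform approximation at width $n+k$, with a slope in $(0,1)$, takes depth $(1+o(1))\,nL/(k\log_2(n/k))$ as $n/k\to\infty$ and $L/\log(n/k)\to\infty$. This depth is both necessary and sufficient.

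## 1 Introduction

Shortcut connections make very deep networks trainable, but they are not the only way to do so. Zhang, Botev and Martens (2022) showed that a vanilla network with a suitably tailored Leaky ReLU comes close to a ResNet on ImageNet. Two comparisons support their choice of activation. Their Proposition 1 identifies the kernel of such a network with that of a ResNet. Their Proposition 4 shows that a Leaky ReLU network can simulate a ReLU network of the same depth if its width is doubled. They describe the expressive power lost with the shortcuts as minor, and test doubled widths in their Appendix E.5.

Both the change of slope and the removal of shortcuts can be paid for in the same way, with one extra neuron per coordinate to carry a linear term. That quadruples the number of weights, so one would like a cheaper conversion. For a single hidden layer and exact equality, linear algebra rules this out. A deep network has more options. It can move nonlinearities between layers, give a neuron different roles in different regions, and exploit cancellation between very large weights.

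We prove that in the worst case these options do not help.

- **The factor two is optimal at every depth $L\ge3$** as the width grows (Theorem 1). This holds for scalar outputs and constant uniform error. The slopes may range over any fixed compact set that excludes the linear activation and those equivalent to the target's.
- **With little extra width, the depth must grow by a large factor** (Theorem 2). For a vector-valued ResNet that folds every coordinate, width $n+1$ costs a factor of about $n/\log_2 n$ in depth. For this target we find the leading constant whenever $k=o(n)$ and $L\gg\log(n/k)$.

## 2 Background

The Leaky ReLU with slope $\alpha$ is $\phi_\alpha(z)=\max\{z,0\}+\alpha\min\{z,0\}$. A *vanilla network* of width $N$ and depth $D$ has $D$ fully connected hidden layers of at most $N$ neurons, followed by an affine readout. Each neuron may have its own slope. Weights and biases are arbitrary real numbers. If every slope equals $\alpha$, we call it a $\phi_\alpha$ network.

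A *ResNet* of width $n$ and depth $L$ applies $L$ blocks
$$x^{l+1}=x^l+B_l\,\phi_0(W_lx^l+b_l)+c_l,\qquad B_l,W_l\in\mathbb R^{n\times n},$$
followed by an affine readout. Weighting the two branches by $w$ and $\sqrt{1-w^2}$, with $0<|w|<1$, gives the same class of functions. The *error* of $G$ as an approximation to $F$ is $\sup_x\|G(x)-F(x)\|_\infty$.

On a bounded domain, a neuron with a large bias is affine and can carry a value to the next layer. Also, for $\alpha\ne1$,
$$\phi_0(z)=\frac{\phi_\alpha(z)-\alpha z}{1-\alpha}.\tag{1}$$
Hence every vanilla network or ResNet of width $n$ agrees, on a bounded domain, with a $\phi_\alpha$ network of width $2n$ and the same depth.

## 3 Existing Bounds and Their Limitations

**Width equal to the input dimension.** At this width, vanilla ReLU networks are not universal approximators (Hanin and Sellke, 2017), while ResNets are universal in $L^1$ (Lin and Jegelka, 2018). Ren and Lim (2026) give topological separations that use a ResNet's ability to compute $|x|$. These obstructions do not quantify the depth needed once there is enough width for approximation.

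**Absorbing one shortcut.** Ali Mehmeti-Göpel and Wand (2025) show that residual blocks cannot in general be rewritten without shortcuts at the same shape, and give a conversion at double width. The closest lower bound we know is Proposition 8 of Mijoski and Karbevski (2026), who credit the counting argument to Grillo and Montúfar. It says that a generic block with $N\ge d$ neurons in dimension $d\ge2$ needs $N+d$ neurons without its shortcut. That bound concerns one hidden layer and exact equality, and it does not compose across layers.

**Layer elimination.** Safran (2026) separates all adjacent depths by making many small copies of a hard function, so that the competitor's first layer is affine on one of them. We use this framework, including its final hat function, and Lemma 3 is a variant of his copying layer. It removes one competitor layer per target layer, so it cannot separate networks of equal depth. Our main new step, Lemma 5, removes *three* competitor layers with *two* target layers whenever the competitor's width is at most $(2-\gamma)n$.

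## 4 The Price of Removing Shortcuts

### 4.1 At equal depth, the width must double

**Theorem 1.** *For every $\gamma\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and $L\ge3$. Let $\beta\ne1$, and let $\mathcal A\subset\mathbb R$ be a compact set such that $\alpha\ne1$, $\alpha\ne\beta$ and $\alpha\beta\ne1$ for all $\alpha\in\mathcal A$. Put*
$$q=\min\left\{\left\lfloor\frac{L-1}2\right\rfloor,\left\lfloor\frac{\log_2n}{20}\right\rfloor\right\}\ge1 .$$
*Then there is a function $F:[-1,1]^n\to[0,1]$ such that:*

1. *$F$ is computed by a $\phi_\beta$ network, and also by a ResNet, each of width $n$ and depth $L$.*
2. *Every vanilla network with slopes in $\mathcal A$, width at most $(2-\gamma)n$ and depth less than $L+q$ has error at least $1/2$.*

The constant $1/2$ has error $1/2$, and width $2n$ gives error zero at depth $L$. Taking $\beta=0$ and $\mathcal A=\{\alpha\}$ shows that the factor two in Proposition 4 of Zhang et al. is optimal for every nonzero slope to which it applies. Taking $\beta=-1$ and $\mathcal A=[0,1-\epsilon]$ gives one ResNet that is hard for ReLU and for all tailored or learned slopes in that interval.

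The idea of the proof is as follows. To keep pace with the target, a competitor must reproduce most of the target's kinks in two consecutive layers. The first set of kinks uses about $n$ neurons. These have the wrong slope, so each leaves an unwanted linear term. The remaining $(1-\gamma)n$ neurons supply only a low-rank correction, and exceptional behavior on individual kinks supplies only a sparse one. A generic matrix is not a limit of low-rank plus sparse matrices, by the dimension count behind Valiant's (1977) notion of rigidity. So the competitor misses many kinks of the second layer, and falls one layer behind.

### 4.2 With little extra width, the depth must grow

Let $T(x)=|2x-1|$, and define $\Lambda_{n,L}:[0,1]^n\to[0,1]^n$ by applying the $L$-fold iterate $T^L$ to every coordinate. By Lemma 1 below, this is a ResNet of width $n$ and depth $L$.

**Theorem 2.** *(i) Let $k\ge0$. If a vanilla network with nonnegative slopes, width $n+k$ and depth $D$ approximates $\Lambda_{n,L}$ with error less than $1/2$, then*
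$$\Bigg(\sum_{j=0}^k\binom{n+k}j\Bigg)^{D}\ge2^{nL}.\tag{2}$$
*(ii) Let $\alpha\in(0,1)$, $1\le k\le n/6$ and $s=\lfloor\log_2(n/3k)\rfloor$. Then $\phi_\alpha$ networks of width $n+k$ and depth $(\lceil n/k\rceil+1)\lceil L/s\rceil$ approximate $\Lambda_{n,L}$ with arbitrarily small error.*

The sum in (2) is at most $(e(n+k)/k)^k$. So if $n/k\to\infty$ and $L/\log(n/k)\to\infty$, the infimum of the error drops from $1/2$ to $0$ at depth
$$(1+o(1))\,\frac{nL}{k\log_2(n/k)} .$$
The lower bound also applies at small sizes. For $k=cn$ with $0<c\le1$, the entropy bound on the sum gives
$$D\ge\frac{L}{(1+c)\log_2(1+c)-c\log_2c}.$$
For every $n$ and $L$, a network that is 10% wider than the ResNet must therefore be more than twice as deep.

Iterated folds are the standard example in depth separation (Montúfar et al., 2014; Telgarsky, 2016). The usual count of linear regions gives only $D\ge nL/(n+k)$ here. We instead run the network backwards, where the relevant count takes place in dimension $k$. This exchange of dimensions is analogous to Gale duality in fewnomial bounds (Bihan and Sottile, 2007). The upper bound borrows occupied neurons and later restores them, as in reversible and catalytic computation (Bennett, 1973; Buhrman et al., 2014).

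## 5 Conclusions

Tailoring a rectifier can reproduce a ResNet's kernel. In the worst case, reproducing its functions at the same depth takes asymptotically twice the width, and so does changing the slope.

These are statements about uniform approximation, and they do not explain accuracy gaps on natural data. The weights of the target in Theorem 1 come from a compactness argument, and we give no bound on their size. We also leave open whether width $(2-\gamma)n$, for small $\gamma$, forces a constant-factor increase in depth when $L\gg\log n$. In that range Theorem 1 gives only $\Omega(\log n)$ extra layers.

## A Details of the Hard Function

Fix $\gamma$, $\beta$ and $\mathcal A$, and put $N=\lfloor(2-\gamma)n\rfloor$. A *competitor* is a vanilla network on $\mathbb R^n$ with slopes in $\mathcal A$ and, after padding, exactly $N$ neurons per layer. All estimates in $n$ below are uniform in $L$, $\beta$ and $\mathcal A$.

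### A.1 The layers

The target maintains a state $(y,u)\in\mathbb R^m\times\mathbb R^d$. Each layer has a positive integer *gain* $M$, chosen later.

**Copying layer.** For $i\in[d]$ and $j\in[2d]$, choose generic vectors $a_{ij}\in\mathbb R^d$ with $\|a_{ij}-je_i\|_\infty<1/(8d)$. Let $g_i:\mathbb R\to\mathbb R^d$ equal $a_{ij}$ on $[j-\frac14,j+\frac14]$, interpolate linearly between these intervals, and be constant beyond them. The layer computes
$$y'=y,\qquad u'=Mu-\sum_{i}g_i(Mu_i).$$
For $c\in[2d]^d$, put $p_c=\sum_ia_{ic_i}$. When $Mu$ is near $p_c$, we have $u'=Mu-p_c$.

**Mixing layer.** Given the dimension $d'$ of $u'$, set
$$r=d'+\lceil\log_2^2n\rceil,\qquad d=4r+1+d',\qquad m'=m-2r .$$
Write $u=(\tau,t)\in\mathbb R^{4r+1}\times\mathbb R^{d'}$. The layer computes
$$z=y+MV\tau,\qquad y'=A\phi_\beta(z),\qquad u'=Mt+W\phi_\beta(z).\tag{3}$$
Here $V\in\mathbb R^{m\times(4r+1)}$ and $W^\top\in\mathbb R^{m\times d'}$ are Vandermonde matrices with $(i,j)$ entry $i^{j-1}$. The entries of $A\in\mathbb R^{m'\times m}$ are algebraically independent over $\mathbb Q$.

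**Output layer.** Here $d=1$, and the output is $\max\{0,1-M|u|\}$.

The function $F$ consists of $L-1-2q$ copying layers, then $2q$ mixing layers, then the output layer. The dimensions of $u$ are determined backwards from the output. Since $d=5d'+O(\log^2n)$ in a mixing layer, the initial dimension is
$$d_0=O(25^q\log^2n)=o(n^{1/4}).$$
The initial dimension of $y$ is $n-d_0-4d_0^2$, and the initial state consists of the leading input coordinates. For large $n$ we have $2^{d_0}>N$, and every mixing layer satisfies
$$m,m'=n-o(n),\qquad\log_2^2n\le r\le n^{1/4},\qquad2^{r-d'}>N.\tag{4}$$

### A.2 Realizing the function

Each $g_i$ has at most $4d_0$ kinks. By (1), every layer above is therefore computed on bounded sets by at most $n$ neurons of slope $\beta$. The ResNet realization follows from the next lemma.

**Lemma 1.** *Let $\pi_0$ be an affine surjection defined on $\mathbb R^n$. Let each of $f_1,\dots,f_L$ be the sum of an affine surjection and a ReLU network with one hidden layer of at most $n$ neurons. Then $f_L\circ\dots\circ f_1\circ\pi_0$ is a ResNet of width $n$ and depth $L$.*

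*Proof.* Suppose the first $l$ maps produce $\pi_l(x^l)$, where $\pi_l$ is an affine surjection. Write $f_{l+1}=h+g$, with $h$ the affine surjection. Put $\pi_{l+1}=h\circ\pi_l$, and let $R$ be a right inverse of its linear part. The block $x^{l+1}=x^l+Rg(\pi_l(x^l))$ satisfies $\pi_{l+1}(x^{l+1})=f_{l+1}(\pi_l(x^l))$. ∎

A copying layer has this form by definition. A mixing layer has it because $\phi_\beta(z)=z+(1-\beta)\phi_0(-z)$ and $(y,u)\mapsto(Az,Mt+Wz)$ is onto. For the output layer, add and subtract $u=\phi_0(u)-\phi_0(-u)$. This proves part 1 of Theorem 1 for any choice of gains. The lemma also applies to $\Lambda_{n,L}$, since $|z|=z+2\phi_0(-z)$.

## B Technical Results and Proofs

### B.1 Patches and limits

A *patch of level $l$* is an open ball in $(-1,1)^n$ such that the target's state after $l$ layers agrees on the ball with an affine surjection, and $u=0$ at its center. We say that a competitor's first $s$ layers are *affine* on a set if the outputs of all their neurons are affine there.

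To handle unbounded weights, we study sequences of competitors. All limits are taken along a fixed nonprincipal ultrafilter, and *eventually* means for a set of indices in that ultrafilter. Thus bounded sequences converge and choices from a finite set are eventually constant. We suppress the sequence index.

A *form* is an affine function on $\mathbb R^n$, and we fix a Euclidean norm on the space of forms. The *direction* of a sequence of forms $\ell$ is $\lim\ell/\|\ell\|$, or the constant form $1$ if eventually $\ell=0$. If the direction has no zero on a compact convex set, then a neuron with preactivation $\ell$ is eventually affine on that set.

**Lemma 2.** *Let $O$ be a patch. Suppose that for every sequence of competitors there is a level-$l$ patch in $O$ on which the first $s$ layers are eventually affine. Then there are finitely many level-$l$ patches in $O$ such that every competitor has its first $s$ layers affine on one of them.*

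*Proof.* Take a countable dense subset of the (center, radius) pairs of level-$l$ patches in $O$, and halve the radii. This gives patches $P_1,P_2,\dots$ such that every level-$l$ patch in $O$ contains one of them. If no finite family suffices, choose the $\nu$th competitor to fail on all of $P_1,\dots,P_\nu$. This sequence contradicts the hypothesis. ∎

**Lemma 3.** *Let $O$ be a patch followed by a copying layer. For all large $M$, every sequence of competitors has its first layer eventually affine on some patch of the next level inside $O$.*

*Proof.* Consider $d+1$ points $p_c$ whose indices $c_i$ are distinct for some fixed $i$. Each has a summand $a_{ic_i}$ that occurs in none of the others, so by genericity they are affinely independent. Hence a hyperplane contains $p_c$ for at most $d^d$ values of $c$.

For large $M$, the ball $O$ meets all $(2d)^d$ flats $\{Mu=p_c\}$. A nonzero form that vanishes on one of these flats is an affine function of $u$, so it vanishes on at most $d^d$ of them. Since $N<2^d$, there is a flat on which none of the $N$ first-layer directions vanishes identically. Choose a point of this flat in $O$ where all are nonzero, and take a small ball around it. ∎

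### B.2 Geometry of a mixing layer

Let $O$ be an open convex set on which the input $(y,u)$ to a mixing layer is an affine surjection. Then $(z,t)$ is also an affine surjection, and we complete it to affine coordinates $(z,t,\xi)$ on $\mathbb R^n$. Write $\langle z_I\rangle$ for the linear span of the forms $z_i$, $i\in I$.

For $H\subset[m]$ with $|H|=2r$, an *$H$-corner* is a state, or a point with that state, at which $u'=0$, $z_i=0$ for $i\in H$, and $z_i>0$ for $i\notin H$.

**Lemma 4.**

*(a) For $y$ in a bounded set and any $H$, there is a $u$ with $\|u\|=O(1/M)$ such that $(y,u)$ is an $H$-corner. The implied constant does not depend on $y$ or $M$.*

*(b) Let $I,K\subset[m]$ be disjoint, with $|K|=r$. Let $p\in O$ be a point where $u'=0$ and the zero coordinates of $z$ are exactly $I\cup K$. Take at most $N$ forms outside $\langle z_I\rangle$. Then arbitrarily near $p$ there is a point where $u'=0$, the zero coordinates of $z$ are exactly $I$, and none of these forms vanishes.*

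*(c) On an open subset of $O$ where all coordinates of $z$ have fixed nonzero signs, at most $2r$ of them negative, $(y',u')$ is an affine surjection.*

*Proof.* (a) Interpolate the values $-y_i$, $i\in H$, by a polynomial of degree less than $2r$. Add a multiple of $\prod_{i\in H}(X-i)^2$ large enough that the value at every other $i\in[m]$ exceeds $-y_i$. Let $M\tau$ be the coefficient vector, and put $Mt=-W\phi_\beta(z)$. Both are bounded independently of $M$.

(b) Each of the $2^r$ sign patterns on $K$ determines the slope $e_i\in\{1,\beta\}$ of $\phi_\beta(z_i)$ near $p$, for every $i\notin I$. The nearby points with this pattern, $z_I=0$ and $u'=0$ form a nonempty relatively open subset of a flat parametrized by $(z_{[m]\setminus I},\xi)$.

A form $a\cdot z+\mu\cdot Mt+\ell_0(\xi)$ vanishes on this flat only if $\ell_0=0$ and
$$a_i=(W^\top\mu)_i\,e_i\qquad\text{for all }i\notin I.$$
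If the form is outside $\langle z_I\rangle$, this forces $\mu\ne0$. Then $W^\top\mu$ has fewer than $d'$ zero entries, and at all other $i\in K$ the equation determines $e_i$. So each form vanishes identically for at most $2^{d'}$ patterns. By (4), some pattern is left over. A generic point with that pattern has the required properties.

(c) Any $m'=m-2r$ columns of $A$ are independent, so varying the positive coordinates of $z$ moves $y'$ in every direction. Varying $t$ moves $u'$ in every direction and fixes $y'$. ∎

### B.3 Two target layers eliminate three competitor layers

**Lemma 5.** *Let $O$ be a patch followed by two mixing layers with gains $M$ and $M'$. For all large $M$, and then all large $M'$, every sequence of competitors has its first three layers eventually affine on some patch inside $O$ that is two levels later.*

*Proof.* We use the notation of (3) for the first mixing layer. The second has parameter $r'$, preactivation $z'\in\mathbb R^{m'}$ and output $(y'',u'')$. On $O$,
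$$z'=\tilde A\phi_\beta(z)+(\text{a linear function of }t),$$
where $\tilde A-A$ is an integer matrix. The entries of $\tilde A$ are therefore algebraically independent, and in particular nonzero. Put $\eta=\gamma^2/100$.

**Step 1: choosing the gains.** By Lemma 4(a), for large $M$ the patch $O$ contains an $H$-corner for every $H$. Fix such an $M$.

We claim that some $\rho>0$ has the following property. For every $r$-set $I$ and any collection of at most $N$ forms outside $\langle z_I\rangle$, the flat $\{z_I=0\}$ contains a closed relative ball $\mathcal B\subset O$ of radius $\rho$ such that:

- $u'=0$ at the center of $\mathcal B$;
- none of the given forms, and no $z_i$ with $i\notin I$, has a zero on $\mathcal B$;
- at most $r$ coordinates of $z$ are negative on $\mathcal B$.

For one collection of forms, Lemma 4(b) at an $(I\cup K)$-corner gives such a ball with some positive radius. The same ball works for every collection whose normalized restrictions to the flat are close enough to the given ones. The space of normalized collections is compact, which proves the claim.

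Let $\mathcal T$ be the space of displacements that change only the coordinate $t$. They fix $z$ and $y'$, and they change $u'$ by a linear isomorphism. Also, $y'$ is bounded on $O$. Apply Lemma 4(a) to the second layer. For all large $M'$, every disc in $O$ of radius $\rho$, parallel to $\mathcal T$ and centered at a point with $u'=0$, contains corners of the second layer for all index sets. Fix such an $M'$, and then fix a sequence of competitors.

**Step 2: clusters and jumps.** Write the first-layer neurons as $\phi_{\alpha_a}(\ell_a)$. *Cluster $i$* consists of the neurons whose direction is proportional to $z_i$. A neuron in cluster $i$ eventually has slope $\sigma_a^+$ at any point with $z_i>0$, and slope $\sigma_a^-$ at any point with $z_i<0$. These two slopes are $1$ and $\alpha_a$ in some order.

For a second-layer preactivation $v=b+\sum_aw_a\phi_{\alpha_a}(\ell_a)$, define its *jump* across $z_i=0$ by
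$$\Delta_i(v)=\sum_{a\in\text{cluster }i}w_a(\sigma_a^--\sigma_a^+)\,\ell_a .$$
The corresponding jump of $z'_j$ is $(\beta-1)\tilde A_{ji}z_i$. For a sequence $\lambda$ of nonzero scalars, define the *agreement set*
$$\mathcal G(v,j,\lambda)=\{\,i\in[m]:\ \Delta_i(v)/\lambda\to(\beta-1)\tilde A_{ji}z_i\,\}.$$
If two agreement sets with the same $v$ and $j$ intersect, the ratio of their scales tends to $1$, so the sets coincide. There are thus only $O(n^3)$ agreement sets in total.

Choose an $r$-set $I\subset[m]$ with three properties:

1. Every first-layer direction in $\langle z_I\rangle$ is proportional to a single $z_i$.
2. The clusters indexed by $I$ contain at most $8r$ neurons in total.
3. Every agreement set that omits more than $\eta m$ elements of $[m]$ omits more than $\eta r/2$ elements of $I$.

A uniformly random $I$ has all three with positive probability. Property 1 fails with probability at most $N(r/m)^2=o(1)$, because an offending direction requires two specified indices to lie in $I$. Property 2 fails with probability at most $1/4$, by Markov's inequality and $N\le2m$. Property 3 fails with probability $O(n^3)e^{-\eta r/8}=o(1)$, by the Chernoff bound for sampling without replacement.

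Take the ball $\mathcal B$ of Step 1 for this $I$ and the first-layer directions outside $\langle z_I\rangle$. For $S\subset I$, let *side $S$* consist of the points near $\mathcal B$ with $z_i<0$ for $i\in S$ and $z_i>0$ for $i\in I\setminus S$. By property 1, all first-layer directions have fixed nonzero signs on each side. These signs select a linear piece of each neuron. The resulting forms for $v$, and the forms of $z'_j$, satisfy
$$v_S=v_\varnothing+\sum_{i\in S}\Delta_i(v),\qquad z'_{j,S}=z'_{j,\varnothing}+\sum_{i\in S}(\beta-1)\tilde A_{ji}z_i.\tag{5}$$

We say that $v$ *matches $j$ on $S$* if $v_S/\lambda\to z'_{j,S}$ for some scales $\lambda$. Equivalently, the direction of $v_S$ is proportional to $z'_{j,S}$. The next two steps find a side on which at least $\gamma n/4$ indices $j$ are unmatched.

**Step 3: most matches have large agreement sets.** Consider the span of the $z_i$, $i\in I$, together with the forms $\ell_a$ in their clusters. Its dimension is at most $9r$. Let $\Pi$ be the orthogonal projection onto its complement, and put $\Pi_\infty=\lim\Pi$.

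The forms $z'_{j,\varnothing}$ are independent by Lemma 4(c). So there is a set $J_0$ of at least $m'-9r$ indices for which the forms $\Pi_\infty z'_{j,\varnothing}$ are independent. If $v$ matches $j\in J_0$ on any side with scales $\lambda$, then (5) gives
$$\Pi v_\varnothing/\lambda\to\Pi_\infty z'_{j,\varnothing}.$$
Hence $v$ matches at most one $j\in J_0$ over all sides, and its scales on different sides have ratio tending to $1$. Such a $v$ has a well-defined agreement set $\mathcal G(v)$. Call $v$ *erratic* if $\mathcal G(v)$ omits more than $\eta m$ indices.

We bound the number of sides on which an erratic $v$ matches its index $j$, using Erdős's (1945) argument for the Littlewood–Offord problem. Put
$$E_i=\Delta_i(v)/\lambda-(\beta-1)\tilde A_{ji}z_i .$$
If $v$ matches $j$ on both $S$ and $S'$, then by (5),
$$\sum_{i\in S}E_i-\sum_{i\in S'}E_i\to0.\tag{6}$$
By property 3, the set $I\setminus\mathcal G(v)$ has size $g>\eta r/2$. For each of its elements, $\|E_i\|$ is eventually bounded away from zero. Choose a linear functional $\psi$ that is nonzero on the directions of these $g$ sequences. Then each of the corresponding $\psi(E_i)$ eventually has a fixed sign and is bounded away from zero.

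Fix $S\cap\mathcal G(v)$, and reverse membership in $S$ for those of the other $g$ indices that have $\psi(E_i)<0$. By (6), the matching sides now form an antichain. By Sperner's theorem, they make up a fraction at most
$$2^{-g}\binom g{\lfloor g/2\rfloor}\le g^{-1/2}$$
of all sides. Averaging, we find a side $S$ on which at most $N(\eta r/2)^{-1/2}=o(n)$ indices of $J_0$ are matched by erratic neurons. Fix this side.

**Step 4: rigidity bounds the remaining matches.** Let $J_1\subset J_0$ be the set of indices matched on $S$ by neurons that are not erratic. We show that $|J_1|\le(1-\gamma/2)n$, and may assume that $J_1$ is nonempty.

An empty cluster has zero jump, so its index lies in no agreement set. Hence at most $\eta m$ clusters are empty. Choose a *leader* in each nonempty cluster. The number of first-layer neurons that are not leaders is at most
$$\kappa=N-m+\lfloor\eta m\rfloor .$$

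Let $\nabla$ denote the gradient with respect to $z$ in the coordinates $(z,t,\xi)$, written as a row vector. Let $U\subset\mathbb R^m$ be the span of $\nabla\ell_a$ over all non-leaders, so that $\dim U\le\kappa$. Let $f_i$ be the form of the leader of cluster $i$, rescaled so that $f_i\to z_i$. For an empty cluster put $f_i=z_i$. The matrix $P$ with rows $\nabla f_i$ tends to the identity.

If $a$ is the leader of cluster $i$, the definition of the jump gives
$$w_a\sigma_a^+\nabla\ell_a\equiv\frac{\sigma_a^+}{\sigma_a^--\sigma_a^+}\,\nabla\Delta_i(v)\pmod U.\tag{7}$$
Put
$$\chi_i=\lim\frac{(\beta-1)\sigma_a^+}{\sigma_a^--\sigma_a^+},$$
and put $\chi_i=0$ for empty clusters. The limiting slope $\alpha=\lim\alpha_a$ lies in $\mathcal A$. Since $\alpha\ne1$, the number $\chi_i$ is finite. Moreover $\chi_i\ne1$, because equality would mean $\alpha=\beta$ or $\alpha\beta=1$.

Let $j\in J_1$ be matched by the non-erratic neuron $v$ with scales $\lambda$. Let $X_j$ consist of the indices outside $\mathcal G(v)$ together with those for which $z_i<0$ on side $S$. Then $|X_j|\le\eta m+2r\le2\eta n$. Applying (7) for all $i\notin X_j$ gives
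$$\frac{\nabla v_S}\lambda\in\sum_{i\notin X_j}\chi_i\tilde A_{ji}\nabla z_i+\delta_j+U+\operatorname{span}\{\nabla f_i:i\in X_j\},\qquad\delta_j\to0 .$$
The left side tends to $\nabla z'_{j,S}$, whose $i$th entry is $\tilde A_{ji}$ for $i\notin X_j$. Multiply on the right by $P^{-1}$, which tends to the identity. We find that the row $((1-\chi_i)\tilde A_{ji})_{i\in[m]}$ is a limit of sums of a vector in $UP^{-1}$ and a vector supported on $X_j$.

The space $UP^{-1}$ does not depend on $j$. Dividing column $i$ by $1-\chi_i$, we conclude that the submatrix of $\tilde A$ with rows $J_1$ is a limit of matrices of the form
$$(\text{rank at most }\kappa)+(\text{supported on }\{(j,i):i\in X_j\}).$$

Put $h=|J_1|$. For large $n$ we have $m-\kappa\ge\gamma n/2$. If $h>\kappa$, the Zariski closure of these $h\times m$ matrices is defined over $\mathbb Q$ and has dimension at most
$$hm-(h-\kappa)(m-\kappa)+2\eta nh .$$
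It contains a matrix with algebraically independent entries, so its dimension is $hm$. Therefore $h-\kappa\le4\eta n/\gamma=\gamma n/25$. In either case,
$$h\le\kappa+\gamma n/25\le(1-\gamma/2)n .$$
Together with Step 3, this leaves at least $m'-9r-o(n)-(1-\gamma/2)n\ge\gamma n/4$ indices unmatched on side $S$.

**Step 5: finding the patch.** Move the center of $\mathcal B$ slightly into side $S$, adjusting $t$ so that $u'=0$ still holds. If the move is small enough, the closed disc of radius $\rho$ parallel to $\mathcal T$ around the new point lies in side $S$. Let $O'\subset O$ be a small open convex neighborhood of this disc.

On $O'$, the first competitor layer is eventually affine, and the second-layer preactivations are the forms $v_S$. By Lemma 4(c), $(y',u')$ is an affine surjection there. By Step 1, $O'$ contains corners of the second mixing layer for all index sets.

Choose a set $I'$ of $r'$ unmatched indices such that no direction of any $v_S$ lies in $\langle z'_{I'}\rangle$. Since the indices are unmatched, an offending direction involves at least two of them. A random choice therefore fails with probability at most $N(4r'/\gamma n)^2=o(1)$.

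Take an $r'$-set $K'$ disjoint from $I'$, and apply Lemma 4(b) to the second mixing layer at an $(I'\cup K')$-corner. This gives a point $p'\in O'$ at which $u''=0$ and no second-layer direction vanishes. At $p'$, the zero coordinates of $z'$ are exactly $I'$, and at most $r'$ coordinates are negative. On a small ball around $p'$, the first two competitor layers are eventually affine. The third-layer preactivations on that ball are thus sequences of forms.

Apply Lemma 4(b) once more at $p'$, with $(I,K)=(\varnothing,I')$ and the third-layer directions. We obtain a nearby point $p''$ with $u''=0$ at which none of these directions vanishes. All coordinates of $z'$ are nonzero at $p''$, and at most $2r'$ are negative. By Lemma 4(c), a small ball around $p''$ is a patch. All three layers are eventually affine on it. ∎

### B.4 Proof of Theorem 1

Part 1 was proved in Appendix A.2. For part 2, we choose the gains from first to last. We maintain a finite family of patches of the current level, and a number $s$, such that every competitor has its first $s$ layers affine on some patch of the family. Initially $s=0$ and the family consists of the open unit ball.

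On a patch where its first $s$ layers are affine, a competitor agrees with one that has $s$ fewer layers. We can take the next gain, or pair of gains, large enough for all patches in the finite family. Lemmas 2 and 3 then increase $s$ by one for each copying layer. Lemmas 2 and 5 increase it by three for each pair of mixing layers. Just before the output layer,
$$s=(L-1-2q)+3q=L+q-1 .$$
Every competitor of depth at most $s$ is therefore affine on some patch of the final family. Shallower competitors are included by padding them with layers that carry their values.

Choose the last gain so large that each of these patches contains a segment, symmetric about its center, with $F=0$ at both ends. At the center, $F=1$. An affine function has error at least $1/2$ at one of these three points. ∎

### B.5 Proof of Theorem 2

**(i)** Pad every hidden layer to exactly $n+k$ neurons. Perturb the parameters so that all slopes are positive and all weight matrices have full rank, while the error remains some $\delta<1/2$. The network now factors as
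$$G=\pi\circ H\circ\iota,$$
where $\iota:\mathbb R^n\to\mathbb R^{n+k}$ is an affine injection, $\pi:\mathbb R^{n+k}\to\mathbb R^n$ is an affine surjection, and $H$ is an invertible network. Since $\phi_\alpha^{-1}=\phi_{1/\alpha}$, the inverse $H^{-1}$ is also a vanilla network of width $n+k$ and depth $D$.

Choose $y\in(\delta,1-\delta)^n$ outside the images of the finitely many singular affine pieces of $G$. Then $G^{-1}(y)$ is finite. We bound its size from both sides.

Each of the $2^{nL}$ dyadic cubes $Q$ of side $2^{-L}$ is mapped by $\Lambda_{n,L}$ affinely and bijectively onto $[0,1]^n$. The map $g=G\circ(\Lambda_{n,L}|_Q)^{-1}$ moves each coordinate by at most $\delta$. So $w\mapsto y+w-g(w)$ maps $[0,1]^n$ into its interior. Brouwer's theorem gives a fixed point, and hence a preimage of $y$ in the interior of $Q$. Thus $|G^{-1}(y)|\ge2^{nL}$.

For the upper bound, $\pi^{-1}(y)$ is a flat of dimension $k$. An arrangement of $n+k$ hyperplanes cuts a $k$-dimensional convex polyhedron into at most $R=\sum_{j\le k}\binom{n+k}j$ closed pieces of full dimension. Applying this layer by layer, we cover $\pi^{-1}(y)$ by at most $R^D$ convex polyhedra on which $H^{-1}$ is affine.

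The image of each polyhedron under $H^{-1}$ meets $\iota(\mathbb R^n)$ in a convex set. The union of these sets is the finite set $\iota(G^{-1}(y))$, so each contains at most one point. Hence $|G^{-1}(y)|\le R^D$, which proves (2).

**(ii)** Put $b=2^s$ and $h=\lceil L/s\rceil$, and fix an accuracy $\epsilon\in(0,1)$. The function $T^s$ has $b-1$ kinks on $[0,1]$, so by (1) it is computed by one $\phi_\alpha$ layer of width $b$. Hence $T^L$ is computed at width $b$ and depth $h$.

Perturb the weight matrices to have full rank, and extend the first one to an invertible square matrix. This gives an invertible $\phi_\alpha$ network $H:\mathbb R^b\to\mathbb R^b$ of width $b$ and depth $h$, and an affine functional $\pi$, such that $\pi(H(x,0))$ is within $\epsilon/2$ of $T^L(x)$ on $[0,1]$. By uniform continuity, for some $\theta>0$,
$$|\pi(H(x,\theta w))-T^L(x)|\le\epsilon\qquad\text{for all }x\in[0,1],\ w\in[-1,2]^{b-1}.$$
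Since $\phi_\alpha^{-1}(z)=-\phi_\alpha(-z)/\alpha$, the inverse $H^{-1}$ is also a $\phi_\alpha$ network of width $b$ and depth $h$.

Treat the neurons of each layer as $n$ data registers and $k$ spare registers. To process a coordinate $x$, borrow $b-1$ other data registers, with contents $w$, and run two phases:

1. Replace $(x,w)$ by $H(x,\theta w)$. Then write $\pi$ of the result into a spare register.
2. Apply $H^{-1}$ and undo the scaling, which restores $(x,w)$ exactly. Then overwrite $x$ with the stored result, which frees the spare register.

Each phase takes $h$ layers. Writing and rescaling are affine operations and need no extra layers. Idle registers are carried using large biases. Every borrowed value is an input or a finished output, so it lies in $[-1,2]$.

Divide the coordinates into $\lceil n/k\rceil$ groups of size at most $k$. In round $i$, group $i$ runs phase 1 while group $i-1$ runs phase 2. At the end of the round, group $i-1$ frees its spare registers and group $i$ writes into them. So $k$ spare registers suffice.

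Group $i$ must borrow registers outside groups $i-1$, $i$ and $i+1$, and outside those borrowed by group $i-1$. This is possible because
$$3k+2k(b-1)\le3kb\le n .$$
After $\lceil n/k\rceil+1$ rounds of $h$ layers, every data register holds its output to within $\epsilon$. ∎
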